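# A short convergence proof for the cyclic block gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic block gradient projection method minimizes a continuously differentiable, possibly nonconvex function over a product of closed convex sets, by taking a bounded number of Armijo gradient projection steps on each block in turn. Bonettini proved that its limit points are stationary for any number of blocks, also when the steps are scaled by matrices with eigenvalues in a fixed compact interval of positive numbers. We derive this theorem, under the same assumptions, from two inequalities about a single step. The proof is direct: it needs no induction on blocks or inner iterations and no compactness argument. The same inequalities give a short proof of her convergence theorem for the two-block inexact Gauss–Seidel scheme.

*Keywords:* Block coordinate descent, gradient projection, Armijo rule, stationary points

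## 1. Introduction

We consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x=(x_1,\dots,x_m)\in\Omega=\Omega_1\times\dots\times\Omega_m,\end{array}\tag{1.1}$$

where each $\Omega_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and $f$ is continuously differentiable on an open set containing $\Omega$. These assumptions hold throughout. We do not require convexity of $f$, Lipschitz continuity of $\nabla f$ or bounded level sets.

Exact minimization over one block after another produces stationary limit points when $m=2$ [7], but can fail to do so when $m=3$ [9]. Line-search schemes avoiding this failure were studied in [6] for unconstrained problems. For (1.1), Bonettini [3] analyzed the cyclic block coordinate gradient projection (CBGP) algorithm, which replaces each block minimization by a bounded number of Armijo steps. Her main theorem [3, Theorem 4.1] says that, for every $m$, each limit point of the iterates is stationary and is also a limit point of all the partial updates.

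The proof in [3] starts from a quoted result on the Armijo rule. It obtains stationarity in one block by contradiction, and then carries the limit point through the cycle by a double induction. In [4] this argument is extended to generalized projections, using nested subsequences along which the metric parameters converge. Related frameworks are developed in [5, 10, 12].

The closest earlier analysis is that of Tseng and Yun [11, Theorem 1]. Up to the use of a different backtracking factor for each block, their method includes CBGP once the inner steps are numbered consecutively. They use the last rejected Armijo trial to show that the search directions vanish along a convergent subsequence. Their argument is by contradiction and extracts further subsequences.

We first observe that the accepted trial controls the length of a step, whether or not the iterates are close to stationarity. Entire cycles therefore shrink to the limit point. The last rejected trial then bounds the search direction explicitly by quantities already known to vanish, and stationarity follows by taking one limit.

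Both estimates have precedents. Forcing successive iterates together by a quadratic decrease condition is a standard device in block methods; see [6] and [2, Lemma 4.2]. The use of the mean value theorem at a rejected trial is classical [1], and our estimate is the counterpart, for a search along a fixed direction, of inequality (3.15) of Kanzow and Mehlitz [8] for the proximal gradient method. The contribution of this note is the shorter proof obtained by combining them in this order. The theorems are those of [3].

Section 2 studies a single step, and Section 3 proves the main theorem. Section 4 treats the two-block scheme of [3, Theorem 3.2], and Section 5 compares the argument with the earlier ones.

## 2. Definitions and properties of a single step

We write $\|\cdot\|$ for the Euclidean norm and $\nabla_i f$ for the gradient with respect to $x_i$. Besides elementary calculus, we use only the projection theorem [1]. It states that, for a symmetric positive definite matrix $H$ and $v\in\mathbb R^{n_i}$, there is a unique point $p\in\Omega_i$ nearest to $v$ in the norm $(u^THu)^{1/2}$. This point depends continuously on $v$ and is characterized by

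$$(p-v)^TH(w-p)\geqslant0\qquad\text{for all }w\in\Omega_i.\tag{2.1}$$

A point $x\in\Omega$ is *stationary in block $i$* if

$$\nabla_if(x)^T(w-x_i)\geqslant0\qquad\text{for all }w\in\Omega_i,\tag{2.2}$$

and it is *stationary* if this holds for every $i$. Set $\nabla_i^Pf(x)=P_{\Omega_i}(x_i-\nabla_if(x))-x_i$, where $P_{\Omega_i}$ is the Euclidean projection. By (2.1) with $H=I$, condition (2.2) is equivalent to $\nabla_i^Pf(x)=0$, the form used in [3].

Fix $\beta,\delta_1,\dots,\delta_m\in(0,1)$ and $0<\mu\leqslant1\leqslant M$.

---

**Algorithm GP** One gradient projection step on block $i$, from $y\in\Omega$

1. Choose a symmetric matrix $H$ with eigenvalues in $[\mu,M]$.
2. Let $p$ be the projection of $y_i-H^{-1}\nabla_if(y)$ onto $\Omega_i$ in the norm defined by $H$. Let $d$ have $i$-th block $d_i=p-y_i$ and all other blocks zero.
3. Let $\lambda$ be the first of the numbers $1,\delta_i,\delta_i^2,\dots$ such that
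$$f(y+\lambda d)\leqslant f(y)+\beta\lambda\nabla f(y)^Td.\tag{2.3}$$
4. Return $\hat y=y+\lambda d$.

---

The choice $H=I$ gives $d_i=\nabla_i^Pf(y)$. The choice $H=(\alpha D)^{-1}$ gives the scaled direction of [3, (4.1)], with steplength $\alpha$ and scaling matrix $D$, since multiplying a norm by a constant does not change the projection. The positive lower and upper bounds imposed there on $\alpha$ and on the eigenvalues of $D$ provide $\mu$ and $M$.

For the projection in step 2, inequality (2.1) reads

$$\big(\nabla_if(y)+Hd_i\big)^T(w-y_i-d_i)\geqslant0\qquad\text{for all }w\in\Omega_i.\tag{2.4}$$

Taking $w=y_i$ gives

$$-\nabla f(y)^Td\geqslant d_i^THd_i\geqslant\mu\|d\|^2.\tag{2.5}$$

The step is therefore well defined. All trial points lie in $\Omega$ by convexity. If $d=0$, then $\lambda=1$ is accepted. Otherwise $\nabla f(y)^Td<0$, and (2.3) holds for all small $\lambda>0$ because $\beta<1$.

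Since $\lambda\leqslant1$, (2.3) and (2.5) yield the first of our two inequalities:

$$f(y)-f(\hat y)\geqslant\beta\mu\lambda\|d\|^2\geqslant\beta\mu\|\hat y-y\|^2.\tag{2.6}$$

The second is (2.7) in the following proof.

**PROPOSITION 2.1** *Fix $i$. For each $k$, let $\hat y^{(k)}$ be obtained from $y^{(k)}\in\Omega$ by a GP step on block $i$. If $y^{(k)}\to\bar x$ and $\hat y^{(k)}\to\bar x$, then $\bar x$ is stationary in block $i$.*

*Proof.* Consider one step. If $\lambda=1$, then $d=\hat y-y$, and we set $\xi=y$. If $\lambda<1$, then $d\neq0$ and the trial value $t=\lambda/\delta_i$ was rejected. The mean value theorem then gives a point $\xi$ between $y$ and $y+td=y+(\hat y-y)/\delta_i$ such that

$$\nabla f(\xi)^Td=\frac{f(y+td)-f(y)}{t}>\beta\,\nabla f(y)^Td.$$

Subtracting $\nabla f(y)^Td$ and using (2.5), we find

$$\big(\nabla f(\xi)-\nabla f(y)\big)^Td>(1-\beta)\mu\|d\|^2.$$

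Apply the Cauchy–Schwarz inequality and divide by $\|d\|$. In both cases we obtain

$$\|d\|\leqslant\|\hat y-y\|+\frac{\|\nabla f(\xi)-\nabla f(y)\|}{(1-\beta)\mu},\qquad\text{where }\ \|\xi-y\|\leqslant\frac{\|\hat y-y\|}{\delta_i}.\tag{2.7}$$

Along the given steps, $y$ and $\hat y$ tend to $\bar x$, and hence so does $\xi$. Since $\nabla f$ is continuous, (2.7) shows that $d\to0$. Also $Hd_i\to0$, because $\|H\|\leqslant M$. For each fixed $w\in\Omega_i$, the limit of (2.4) is $\nabla_if(\bar x)^T(w-\bar x_i)\geqslant0$. □

## 3. The cyclic block gradient projection algorithm

In terms of the GP step, the algorithm of [3, Section 4] takes the following form. The matrix $H$ may change at every step.

---

**Algorithm CBGP** Cyclic block coordinate gradient projection

Fix positive integers $L_1,\dots,L_m$ and a point $x^{(0)}\in\Omega$.

FOR $k=0,1,2,\dots$

1. Start the cycle at $z(k,0)=x^{(k)}$.
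2. FOR $i=1,\dots,m$: obtain $z(k,i)$ from $z(k,i-1)$ by at least one and at most $L_i$ consecutive GP steps on block $i$.
3. End the cycle at $x^{(k+1)}=z(k,m)$.

---

**THEOREM 3.1** *Let $\{x^{(k)}\}$ be generated by Algorithm CBGP for problem (1.1), and suppose that a subsequence $\{x^{(k)}\}_{k\in K}$ converges to $\bar x$. Then $\{z(k,i)\}_{k\in K}$ converges to $\bar x$ for every $i=1,\dots,m$, and $\bar x$ is stationary.*

*Proof.* By (2.6), no step increases $f$. The monotone sequence $\{f(x^{(k)})\}$ has a subsequence converging to $f(\bar x)$, so it converges, and

$$\Delta_k=f(x^{(k)})-f(x^{(k+1)})\to0.$$

Cycle $k$ has at most $N=L_1+\dots+L_m$ steps, each of which decreases $f$ by at most $\Delta_k$. By (2.6), every iterate $y$ of that cycle satisfies

$$\|y-x^{(k)}\|\leqslant N\sqrt{\frac{\Delta_k}{\beta\mu}}.\tag{3.1}$$

Thus, as $k\to\infty$ in $K$, all the iterates of cycle $k$ tend to $\bar x$. For each $i$, these include $z(k,i)$ and both endpoints of the first step on block $i$. By Proposition 2.1, $\bar x$ is stationary in every block. □

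This proves [3, Theorem 4.1], together with the scaled extension stated after it.

**Remark 1** The order of the steps within a cycle was not used. Limit points are stationary whenever each cycle has at most $N$ steps, for a fixed $N$, and visits every block.

**Remark 2** Finite dimension was not used either. The proof applies unchanged to norm limit points in a product of real Hilbert spaces, with $f$ continuously Fréchet differentiable and self-adjoint operators $H$ satisfying $\mu I\preceq H\preceq MI$.

## 4. The two-block inexact Gauss–Seidel scheme

The other principal result of [3] concerns $m=2$ and leaves the inner solver unspecified. Given a sequence $\{x^{(k)}\}\subseteq\Omega$, set $z^{(k)}=(x_1^{(k+1)},x_2^{(k)})$. Let $\hat x^{(k)}$ be the result of a GP step on block 1 from $x^{(k)}$, and $\hat z^{(k)}$ that of a GP step on block 2 from $z^{(k)}$, both with $H=I$. The decrease condition [3, (3.1)] is

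$$f(z^{(k)})\leqslant f(\hat x^{(k)}),\qquad f(x^{(k+1)})\leqslant f(\hat z^{(k)}).\tag{4.1}$$

Write $r_i(x)=\|\nabla_i^Pf(x)\|$, which is a continuous function of $x$. The residual conditions [3, (3.5)], with parameter $\eta\in(0,1)$, are

$$r_1(z^{(k)})\leqslant\eta^{-1}\min\{r_1(x^{(k)}),r_2(x^{(k)})\},\qquad r_2(x^{(k+1)})\leqslant\eta\,r_1(z^{(k)}).$$

We need only their consequence

$$r_2(x^{(k+1)})\leqslant\min\{r_1(x^{(k)}),r_2(x^{(k)})\}.\tag{4.2}$$

In the limiting case $\eta=0$, (4.2) follows from the second condition alone. The next statement therefore contains [3, Theorem 3.2].

**THEOREM 4.1** *Let $m=2$. If $\{x^{(k)}\}\subseteq\Omega$ satisfies (4.1) and (4.2) for all $k$, then each of its limit points is stationary.*

*Proof.* Let $x^{(k)}\to\bar x$ for $k\in K$. By (4.1) and (2.6),

$$f(x^{(k+1)})\leqslant f(z^{(k)})\leqslant f(\hat x^{(k)})\leqslant f(x^{(k)})-\beta\mu\|\hat x^{(k)}-x^{(k)}\|^2.$$

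As before, $\{f(x^{(k)})\}$ converges, so $\hat x^{(k)}\to\bar x$ for $k\in K$. Proposition 2.1 gives $r_1(\bar x)=0$. By (4.2), the sequence $\{r_2(x^{(k)})\}$ is nonincreasing, so its limit is $r_2(\bar x)$, and

$$r_2(\bar x)\leqslant r_2(x^{(k+1)})\leqslant r_1(x^{(k)})\qquad\text{for all }k.$$

Letting $k\to\infty$ in $K$ gives $r_2(\bar x)=0$. □

## 5. Conclusions

The convergence of CBGP rests on (2.6), which comes from the accepted Armijo trial, and on (2.7), which comes from the last rejected one. Using them in this order removes the following parts of the earlier proofs.

- **Propagation through the cycle.** In [3, 4], stationarity in one block must be proved before the limit point can be passed to the next. The single bound (3.1) replaces both the induction on inner iterations and the induction on blocks.
- **The general Armijo lemma and the contradiction.** Inequality (2.7) replaces [3, Proposition 2.1], which is quoted there without proof, and the indirect argument of [3, Proposition 3.2]. No preliminary bound on the directions is needed, and neither is any information on the limit of the steplengths $\lambda$.
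- **Further subsequences.** The proof in [4] extracts convergent metric parameters, and those in [11, 12] extract convergent normalized directions. Here the metric disappears from (2.4) because $Hd_i\to0$, and the only subsequence is the one defining $\bar x$.

The analyses in [4, 11, 12] also cover more general projections or nonsmooth objectives, which we have not treated. Our description of the proof in [11] is from memory, and none of the proofs above depends on it.
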